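\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Strong Pareto Convergence for MGDA++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence of MGDA++, the variant of multiple gradient descent in which Le and Ta drop all gradients whose norm is at most a threshold. Their main theorem says that, for two smooth convex objectives and a suitable threshold, every limit point is Pareto optimal or $\varepsilon$-Pareto optimal. We give a short proof based on one observation: whenever one gradient is dropped, the step controls the average of the two gradients. The proof gives more than was claimed. For every threshold, all limit points of an infinite run are exactly Pareto optimal, and a run that stops has error at most the threshold times the diameter of the initial level set. We also show that the threshold must depend on the problem: the bound $\sqrt{2L\varepsilon}$ in the original statement is not sufficient by itself.
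\end{abstract}

\section{Introduction}

Multi-objective optimization looks for points at which no objective can be improved without harming another. The Multiple Gradient Descent Algorithm (MGDA) \cite{fliege2000,desideri2012} is a standard method for this task, but it stalls once a single gradient vanishes. Even on convex problems, it can therefore end at a point that is only weakly Pareto optimal.

Motivated by multi-agent reinforcement learning, Le and Ta \cite{le2025} introduced MGDA++, which ignores gradients of norm at most $\delta$ (their $\epsilon$). Their main result \cite[Theorem 5]{le2025} concerns two convex $L$-smooth objectives. It states that, given $\varepsilon>0$, by choosing $\delta<\sqrt{2L\varepsilon}$ and certain explicit step sizes, one makes every limit point Pareto optimal or $\varepsilon$-Pareto optimal. Their proof, the only one we know of, combines a half-space lemma, a proposition on small gradients, and a three-case analysis of what the algorithm would do at a limit point.

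The choice of $\delta$ needs a comment. We prove the theorem in the sense in which its proof and the supporting Proposition 4 of \cite{le2025} use it, with $\delta$ chosen small enough. If it is read as a claim about \emph{every} $\delta<\sqrt{2L\varepsilon}$, it is false. Our statement covers every $\delta>0$, with an error bound that is sharp up to a constant factor. The contributions are as follows.
\begin{itemize}
\item We derive the convergence theorem from one two-sided inequality, which follows from a difference of squares and the minimum-norm property of the MGDA direction.
\item The same argument shows that infinite runs have only exactly Pareto optimal limit points. It does not require the individual objectives to have minimizers.
\item We give three quadratic examples. They show that $\delta$ cannot be chosen from $L$ and $\varepsilon$ alone, that a case excluded in the original proof does occur, and that the theorem fails for three objectives.
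\end{itemize}

\section{Background and Motivations}

\subsection{Problem settings}

\textbf{Notations.} Norms and inner products are Euclidean, $[n]=\{1,\dots,n\}$, and $\preceq$ is the coordinatewise order. The function to be minimized is $F=(F_1,\dots,F_n):\mathbb R^m\to\mathbb R^n$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The solution concepts are those of \cite{le2025}.

\begin{definition}
A point $y$ \emph{dominates} $x$ if $F(y)\preceq F(x)$ and $F(y)\ne F(x)$. A point is (strongly) \emph{Pareto optimal} if no point dominates it.
\end{definition}

\begin{definition}
A point $x$ is \emph{$\varepsilon$-Pareto optimal} if some Pareto optimal $z$ satisfies $F_i(x)\le F_i(z)+\varepsilon$ for all $i\in[n]$.
\end{definition}

We use three textbook inequalities. A convex $L$-smooth function $\varphi$ satisfies, for all $x,y$ (see \cite{beck2017}),
\begin{align}
\varphi(x)-\varphi(y)&\le\langle\nabla\varphi(x),x-y\rangle,\label{eq:convex}\\
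\varphi(y)-\varphi(x)&\le\langle\nabla\varphi(x),y-x\rangle+\tfrac L2\|y-x\|^2.\label{eq:smooth}
\end{align}
If $d$ is the shortest vector in a convex set $C$, then
\begin{equation}\label{eq:minnorm}
\|d\|^2\le\langle c,d\rangle\qquad\text{for all }c\in C,
\end{equation}
because $\|d+s(c-d)\|^2$ has nonnegative derivative at $s=0$.

\subsection{The difficulty of reaching strong Pareto optimality}\label{sec:weights}

\emph{A minimizer of $\sum_i\mu_iF_i$ with all $\mu_i>0$ is Pareto optimal}, since a point dominating it would give the sum a strictly smaller value. This is the classical weighted-sum principle \cite{geoffrion1968}. On convex problems, limit points of MGDA do minimize a weighted sum, but some weights may be zero. Our task is to exhibit weights for MGDA++ that cannot tend to zero. The algorithm's own weights will not do, since a dropped gradient receives weight zero. At such steps we use the weights $(\frac12,\frac12)$ instead.

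\section{Convergence of MGDA++}

\subsection{MGDA++ Algorithm}

Algorithm \ref{alg:main} is the method of \cite{le2025}. The step sizes prescribed there are $t_k=0$ if $d_k=0$, and otherwise
\begin{equation}\label{eq:step}
t_k=\max\left(\frac{|S_k|\,\|d_k\|^2+\big\langle\sum_{i\notin S_k}\nabla F_i(x_k),\,d_k\big\rangle}{nL\|d_k\|^2},\ 0\right).
\end{equation}
If a run stops, its last iterate is regarded as its limit.

\begin{algorithm}[ht]
\caption{MGDA++ (Le and Ta), with threshold $\delta>0$ and starting point $x_0$}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State $S_k\gets\{i\in[n]:\|\nabla F_i(x_k)\|>\delta\}$; stop if $S_k=\emptyset$
\State $d_k\gets$ the shortest vector in the convex hull of $\{\nabla F_i(x_k):i\in S_k\}$
\State $x_{k+1}\gets x_k-t_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

The assumptions are those of \cite{le2025}, except that we do not ask each $F_i$ to have a minimizer.

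\begin{assumption}\label{as:convex}
Each $F_i$ is convex and $L$-smooth.
\end{assumption}

\begin{assumption}\label{as:level}
The set $\Gamma=\{x:\sum_iF_i(x)\le\sum_iF_i(x_0)\}$ is bounded.
\end{assumption}

Since $\Gamma$ is closed, it is compact; let $D$ be its diameter. In the rest of this section $n=2$ and $f=\frac12(F_1+F_2)$, which is also convex and $L$-smooth. In the following lemma, the right inequality gives descent and the left one supplies the weights.

\begin{lemma}\label{lem:key}
Suppose that the algorithm does not stop at $x_k$. Let $c_k=\nabla f(x_k)$, and put $w_k=d_k$ if $|S_k|=2$ and $w_k=c_k$ if $|S_k|=1$. Then
\begin{equation}\label{eq:key}
\|w_k\|^2\ \le\ Lt_k\|d_k\|^2\ \le\ \langle c_k,d_k\rangle.
\end{equation}
\end{lemma}

\begin{proof}
If $|S_k|=2$, the first two terms both equal $\|d_k\|^2$, and \eqref{eq:minnorm} applies because $c_k$ is the midpoint of the two gradients.

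If $|S_k|=1$, then $d_k$ is the retained gradient and $c_k=\frac12(d_k+b)$, where the dropped gradient $b$ satisfies $\|b\|\le\delta<\|d_k\|$. Hence
\[
\langle c_k,d_k\rangle-\|c_k\|^2=\tfrac14\langle d_k+b,\,d_k-b\rangle=\tfrac14\big(\|d_k\|^2-\|b\|^2\big)>0.
\]
The numerator in \eqref{eq:step} is thus $2\langle c_k,d_k\rangle>0$, and $Lt_k\|d_k\|^2=\langle c_k,d_k\rangle>\|c_k\|^2$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{thm:main}
Let $n=2$ and let Assumptions \ref{as:convex} and \ref{as:level} hold. Run MGDA++ with any threshold $\delta>0$ and the step sizes \eqref{eq:step}. Then the iterates stay in $\Gamma$, and:
\begin{enumerate}
\item[(i)] if the run is infinite, the limit of every convergent subsequence is Pareto optimal;
\item[(ii)] if the run stops at $x_k$, then $x_k$ is $\delta D$-Pareto optimal.
\end{enumerate}
In particular, for any $\varepsilon>0$ and any $\delta>0$ with $\delta D\le\varepsilon$, every limit point is Pareto optimal or $\varepsilon$-Pareto optimal. Such a $\delta$ can always be chosen below $\sqrt{2L\varepsilon}$.
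\end{theorem}

\begin{proof}
By \eqref{eq:smooth} and the right inequality in \eqref{eq:key},
\begin{equation}\label{eq:descent}
f(x_{k+1})-f(x_k)\le-t_k\langle c_k,d_k\rangle+\tfrac L2t_k^2\|d_k\|^2\le-\tfrac L2t_k^2\|d_k\|^2 .
\end{equation}
So the iterates stay in the compact set $\Gamma$, on which $f$ and both gradients are bounded.

(i) Summing \eqref{eq:descent} gives $t_k\|d_k\|\to0$. As $d_k$ is bounded, the left inequality in \eqref{eq:key} gives $w_k\to0$. By its definition,
\[
w_k=\mu_k\nabla F_1(x_k)+(1-\mu_k)\nabla F_2(x_k),\qquad\text{where }\mu_k\in[0,1]\text{ and }\mu_k=\tfrac12\text{ if }|S_k|=1 .
\]
Take a subsequence with $x_k\to\tilde x$, and refine it so that $\mu_k\to\mu$. Then
\[
\mu\nabla F_1(\tilde x)+(1-\mu)\nabla F_2(\tilde x)=0 .
\]
If $\mu$ were $0$ or $1$, one gradient would tend to zero along the subsequence. It would be dropped for all large $k$ in the subsequence, forcing $\mu_k=\frac12$, a contradiction. So $0<\mu<1$. By \eqref{eq:convex}, $\tilde x$ minimizes $\mu F_1+(1-\mu)F_2$, and it is therefore Pareto optimal (Section \ref{sec:weights}).

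(ii) Let $z$ minimize $f$ on $\Gamma$, and hence on $\mathbb R^m$. Then $z$ is Pareto optimal (Section \ref{sec:weights}), and \eqref{eq:convex} gives $F_i(x_k)-F_i(z)\le\|\nabla F_i(x_k)\|\,\|x_k-z\|\le\delta D$ for $i=1,2$.
\end{proof}

\begin{remark}[Comparison with the original proof]
The idea of making $F_1+F_2$ decrease is Le and Ta's. They go on to recompute the set $S$, the direction and the step at the limit point, and to distinguish three cases. These quantities are discontinuous where a gradient has norm $\delta$, and the passage to the limit fails as written (Example b below). We pass to the limit only in the gradients and in one scalar. The weighted-sum principle replaces their half-space lemma. Comparison with a minimizer of $f$ replaces their proposition on small gradients, with its use of co-coercivity and its quadratic inequality.
\end{remark}

\begin{remark}[Individual optimal values]
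The original proof also compares a stopping point with the minimum of each objective. If $F_i$ has a minimizer $x_i^*$, putting $x_i^*$ in place of $z$ in (ii) gives $F_i(x_k)-F_i(x_i^*)\le\delta(D+\|x_0-x_i^*\|)$, which is again at most $\varepsilon$ for small $\delta$.
\end{remark}

\section{Examples}

The proof does not depend on this section, which explains why the theorem has the form above. All three examples are in the plane with coordinates $(u,v)$, and they satisfy both assumptions of \cite{le2025} in full.

\begin{enumerate}
\item[a)] \textbf{Flat valley.} Given any $L,\varepsilon,\delta>0$, let
\[
\kappa=\min\Big(L,\frac{\delta^2}{16\varepsilon}\Big),\qquad F_1=F_2=\tfrac12(Lu^2+\kappa v^2),\qquad x_0=\Big(0,\frac{\delta}{2\kappa}\Big).
\]
Both gradients at $x_0$ have norm $\delta/2$, so the algorithm stops there. The only Pareto optimal point is the origin, where $F=0$, whereas $F_i(x_0)=\delta^2/(8\kappa)\ge2\varepsilon$. Thus no threshold depending only on $L$ and $\varepsilon$ guarantees $\varepsilon$-Pareto optimality. Here $D=\delta/\kappa$, so the error is $\delta D/8$, and Theorem \ref{thm:main}(ii) is sharp up to a constant factor.

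The number $\sqrt{2L\varepsilon}$ comes from the proof of \cite[Proposition 4]{le2025}. That proof finds the sufficient threshold $L\big(B-\sqrt{B^2-2\varepsilon/L}\big)$, where $B$ is the distance to a minimizer, and then replaces it by its upper bound $\sqrt{2L\varepsilon}$.

\item[b)] \textbf{Limit on the threshold.} Let
\[
F_1=u^2+\tfrac12v^2,\qquad F_2=(u-\tfrac32\delta)^2+\tfrac12v^2,\qquad L=2,\qquad x_0=(\delta/2,1).
\]
At $(\delta/2,v)$ the gradients are $(\delta,v)$ and $(-2\delta,v)$. For $v\neq0$ both are retained, the direction is $(0,v)$ and the step size is $\frac12$. Hence $x_k=(\delta/2,2^{-k})\to\tilde x=(\delta/2,0)$. At $\tilde x$, however, the first gradient is dropped, the direction is $(-2\delta,0)$ and the step size is $\frac18$. So a limit of MGDA++ need not be a fixed point of it. This is case 2b in the proof of \cite[Theorem 5]{le2025}, which is declared impossible there. Our proof covers it, with $\mu=\frac23$.

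\item[c)] \textbf{Three objectives.} Let $F=\big((u-1)^2,(u+1)^2,v^2\big)$ and $x_0=(0,1)$. The gradients at $x_0$ are $(-2,0)$, $(2,0)$ and $(0,2)$. If $\delta\ge2$ the algorithm stops, and if $\delta<2$ then $d_0=0$. In either case it never leaves $x_0$, whatever the step sizes. Every Pareto optimal point has $v=0$, since otherwise $(u,0)$ dominates $(u,v)$. As $F_3(x_0)=1$, the point $x_0$ is not $\varepsilon$-Pareto optimal for any $\varepsilon<1$.
\end{enumerate}

\section{Related works}

\textbf{Multiple gradient descent.} The minimum-norm direction and its descent property \eqref{eq:minnorm} appear in the work of Fliege and Svaiter \cite{fliege2000} and D\'esid\'eri \cite{desideri2012}. Convergence rates are given in \cite{fliege2019}. The threshold rule, the step sizes and the theorem reproved here are due to Le and Ta \cite{le2025}, whose paper is the closest to this one. Hu, Ho and Yu \cite{hu2026} analyze many aggregation rules through an alignment condition between the direction and the gradient of a surrogate, such as the sum of the objectives. The step from \eqref{eq:key} to \eqref{eq:descent} is a standard argument of this kind. Their theorem on non-conflicting directions does not cover MGDA++, whose direction may conflict with the dropped gradient.

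\textbf{Weighted sums.} Geoffrion \cite{geoffrion1968} showed that optimizers of positively weighted sums are properly efficient, a property stronger than Pareto optimality. The limit points in Theorem \ref{thm:main}(i) therefore have it too. Taking limits of weights is also a familiar device, and it is noted in \cite{hu2026} that positive limiting weights give Pareto optimality. What we add is the choice of $w_k$ in Lemma \ref{lem:key}, which forces the limiting weights for MGDA++ to be positive.

\section{Conclusion}

For two objectives, each step of MGDA++ controls a convex combination of the gradients, and this combination can be taken to be their average whenever one is dropped. Strong Pareto convergence follows directly, and an approximation error arises only if the algorithm stops. By Example c, the extension to more objectives proposed in \cite{le2025} will require a different algorithm or further assumptions.

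\end{document}
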